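# PSEUDOMONOTONE SELECTIONS OF BOUNDED SEMI-MONOTONE MULTIFUNCTIONS AND GENERALIZED QUASI-VARIATIONAL INEQUALITIES IN SEPARABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Quasi-variational inequalities go back to the work of Bensoussan and Lions [2] on impulse control. Following Shih and Tan [17], Kim [10] and Kum [12] solved the generalized problem (in short, GQVI) for upper semicontinuous operators with strongly compact values. For a fixed constraint set, Bae, Kim and Tan [1] treated semi-monotone multifunctions, and Kum [12, Theorem 4] added a monotone term. These two theorems also require strongly compact values, which multivalued differential operators seldom have. Without this assumption, the solution set need not even be weakly closed.

Up to sign, semi-monotonicity is the relaxed one-sided Lipschitz condition with constant zero. For negative constants, Donchev [8] studied surjectivity through the associated flow. Rieger and Weth [15, Theorem 14] proved surjectivity in separable Hilbert spaces for noncompact values, assuming upper hemicontinuity along *weakly* convergent sequences. They left open whether a continuous multifunction of this kind has a one-sided Lipschitz selection with the same constant, which would reduce the subject to monotone operators.

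In this paper we show that such a reduction is impossible, but that a reduction to pseudomonotone operators in the sense of Brezis [4] is possible. Let $X$ be a bounded closed convex subset of a separable Banach space. Let $T$ be a bounded semi-monotone multifunction on $X$, with weak star compact convex values, which is upper hemicontinuous along segments. Our main result, Theorem 2, gives a pseudomonotone multifunction $P$ with

$$P(x)\cap T(x)\neq\emptyset,\qquad P(x)\subset T(x)+N_X(x)\qquad(x\in X),$$

where $N_X$ is the normal cone. In particular, $P$ is a set-valued selection of $T$ on the interior of $X$. No weak continuity of $T$ and no compactness of $X$ is assumed.

We then combine the two parts of [12]. On weakly compact convex sets, we solve GQVI with Mosco continuous constraints for the sum of such a $T$, a bounded pseudomonotone operator and a bounded monotone operator which is lower semicontinuous along segments. Surjectivity and fixed point theorems follow. Finally, we construct a Lipschitz semi-monotone multifunction in finite dimensions with no monotone selection. Our existence results use separability and boundedness, so they do not contain the locally convex theorems of [12] in full.

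## 2. Preliminaries

Throughout, $E$ is a real separable Banach space, $E^*$ is its dual, and $X$ is a nonempty closed convex subset of $E$. We write $2^Y$ for the nonempty subsets of $Y$, and $cc(Y)$ $[kc(Y)]$ for the nonempty closed [norm compact] convex ones. For $x\in X$, put

$$N_X(x)=\{n\in E^*\mid \langle n,z-x\rangle\le0\text{ for all }z\in X\},\qquad I_X(x)=x+\bigcup_{r>0}r(X-x).$$

A multifunction $T:X\to2^{E^*}$ is *bounded* if $T(X)$ is bounded. It is *semi-monotone* if

$$\inf_{u\in T(x)}\langle u,y-x\rangle\le\inf_{w\in T(y)}\langle w,y-x\rangle\qquad(x,y\in X).$$

Put $h(x,v)=\sup_{u\in T(x)}\langle u,v\rangle$. Exchanging $x$ and $y$, we see that semi-monotonicity means

$$h(x,y-x)\le h(y,y-x)\qquad(x,y\in X).\tag{S}$$

We say that $T$ is *of class* (SM) if it is bounded and semi-monotone, has weak star compact convex values, and satisfies

$$\limsup_{s\downarrow0}h(x+s(c-x),c-x)\le h(x,c-x)\qquad(x,c\in X).\tag{H}$$

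Condition (H) holds if $T$ is upper semicontinuous along segments to the weak star topology.

A multifunction $A:X\to2^{E^*}$ is called *pseudomonotone* if it is bounded, has convex values, and has the following property. If $y_n\to y$ weakly in $X$, $u_n\in A(y_n)$, $u_n\to u$ weak star, and $\langle u_n,y_n-y\rangle\to\lambda$, then

$$\lambda\ge0,\quad\text{and}\quad u\in A(y)\ \text{ if }\lambda=0.$$

For bounded operators, this is the form of Brezis' condition introduced by Browder and Hess [5]. Such an $A$ has weak star compact values and is norm to weak star upper semicontinuous. Passing to subsequences shows that a sum of two pseudomonotone multifunctions is pseudomonotone. A bounded weak to norm upper semicontinuous $A:X\to kc(E^*)$ is also pseudomonotone.

In a Hilbert space, if $F$ has bounded closed convex values and is nonexpansive for the Hausdorff metric, then $I-F$ is of class (SM) on bounded sets. It need not be pseudomonotone. Indeed, on $\mathbb R\times\ell_2$ let

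$$F(s,\xi)=\overline{co}\,\{(\xi_n/2,e_n)\mid n\ge1\}.$$

The points $(1/2,e_n)$ are zeros of $I-F$, but their weak limit $(1/2,0)$ is not.

We use Kneser's minimax theorem [11] in the following form: $\min_K\sup_C\phi=\sup_C\min_K\phi$ if $K$ and $C$ are convex, $K$ is compact, and $\phi$ is affine in each variable and continuous on $K$. We also need a classical special case of [12, Corollary 2].

THEOREM 1. *Let $\Delta\in kc(\mathbb R^n)$ and let $B:\Delta\to kc(\mathbb R^n)$ be upper semicontinuous. Then there are $\xi\in\Delta$ and $b\in B(\xi)$ with $\langle b,\xi'-\xi\rangle\ge0$ for all $\xi'\in\Delta$.*

## 3. A selection theorem for semi-monotone multifunctions

We first record a variant of the swelling argument of dimension theory.

LEMMA 1. *Let $D_1,D_2,\dots$ be closed subsets of a normal space $Y$. For each finite $J\subset\mathbb N$, let $O_J$ be open, with $O_\emptyset=Y$. Suppose that $O_{J\setminus\{N\}}\cap D_N\subset O_J$ whenever $N=\max J$. Then there are open sets $W_j\supset D_j$ such that $\bigcap_{j\in J}W_j\subset O_J$ for every finite $J$.*

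*Proof.* Suppose that closed neighborhoods $V_j$ of $D_j$ have been chosen for $j<N$, with $\bigcap_{j\in J}V_j\subset O_J$ for all $J\subset\{1,\dots,N-1\}$. For these $J$, the finitely many closed sets $(\bigcap_{j\in J}V_j)\setminus O_{J\cup\{N\}}$ miss $D_N$. By normality, they all miss some closed neighborhood $V_N$ of $D_N$. This continues the induction. Let $W_j$ be the interior of $V_j$.

THEOREM 2. *Let $X$ be a bounded closed convex subset of the separable Banach space $E$, and let $T:X\to2^{E^*}$ be of class* (SM). *Then there is a pseudomonotone $P:X\to2^{E^*}$ such that, for all $x\in X$,*

(2.1) $P(x)\cap T(x)\ne\emptyset$;

(2.2) $P(x)\subset T(x)+N_X(x)$.

*In particular, $P(x)\subset T(x)$ at every interior point $x$ of $X$.*

*Proof.* After rescaling the norm and $T$, we may assume that $\operatorname{diam}X\le1$ and that $T(X)$ lies in the unit ball. Each $h(x,\cdot)$ is then sublinear and $1$-Lipschitz.

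We shall define $P$ by countably many linear inequalities, each imposed on a weakly open set. The difficulty is to choose these sets so that the inequalities are compatible. There are six steps.

**Step 1.** We fix the notation.

Let $C$ be a countable dense subset of $X$. Enumerate $C\times C\times\{1,\frac12,\frac13,\dots\}$ as $(a_i,c_i,\rho_i)$, $i\ge1$, and put

$$U_i=\{x\in X\mid\|x-a_i\|\le\rho_i\},\qquad\alpha_i=h(c_i,c_i-a_i).$$

Choose $t_i>0$ decreasing so fast that

$$\sum_{k\ge i}t_k\le\frac{\rho_i}2,\qquad\sum_{k>i}t_k\le t_i\rho_i,\tag{2.3}$$

and put $r_i=t_i\rho_i$. Cover each $U_i$ by countably many sets $\{x\in U_i\mid\|x-b\|\le r_i/2\}$ with $b\in U_i$. Enumerate all the pairs $(i,b)$ used as $(i(j),b_j)$, $j\ge1$, and call the corresponding sets $D_j$. All $U_i$ and $D_j$ are weakly closed.

Let $J\subset\mathbb N$ be finite and nonempty. A *system* on $J$ is a triple $\sigma=(L,\mu,\kappa)$, consisting of a set $L\subset i(J)$, numbers $\mu_j\ge0$ $(j\in J)$ and numbers $\kappa_k\in[0,t_k]$ $(k\ge1)$, such that

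$$\sum_j\mu_j+\sum_k\kappa_k=1,\qquad\kappa_k=t_k\omega_k\ \text{ for }k\in L.$$

Here $\omega_k=\sum\{\mu_j\mid j\in J,\ i(j)=k\}$. Put $m_k=\sum_{l<k}(\omega_l+\kappa_l)$, and for $y\in X$ define

$$b_\sigma=\sum_j\mu_jb_j+\sum_k\kappa_kc_k,\qquad y_\sigma=y+\sum_{k\notin L}\kappa_k(c_k-y),$$

$$R_\sigma=\sum_k\omega_kr_k,\qquad p_\sigma=\sum_{k\in L}\big[\kappa_k(\alpha_k+9\rho_k)+4t_km_k\big].$$

Both $b_\sigma$ and $y_\sigma$ belong to $X$. We call $y$ *good for* $\sigma$ if there is a $z\in X$ with

$$\|z-b_\sigma\|<R_\sigma,\qquad h(z,y_\sigma-z)>-p_\sigma-R_\sigma.\tag{2.4}$$

Let $O_\emptyset=X$, and let $O_J$ be the set of $y\in X$ satisfying the following two conditions:

(2.5) if $j\in J$, $k\le i(j)$ and $y\in U_k$, then $U_k\cap D_j\ne\emptyset$;

(2.6) $y$ is good for every system on $J$.

**Step 2.** Each $O_J$ is weakly open in $X$.

Condition (2.5) excludes finitely many weakly closed sets. For (2.6), fix one of the finitely many sets $L$. The admissible pairs $(\mu,\kappa)$ form a compact set in the product topology. Since $\sum t_k<\infty$, the quantities $b_\sigma$, $R_\sigma$, $p_\sigma$, $\sum_{k\notin L}\kappa_k$ and $\sum_{k\notin L}\kappa_kc_k$ are norm continuous on this set.

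For fixed $z\in X$ and $w\in T(z)$, the inequalities

$$\|z-b_\sigma\|<R_\sigma,\qquad\langle w,y_\sigma-z\rangle>-p_\sigma-R_\sigma$$

therefore define an open set of triples $(y,\mu,\kappa)$, where $X$ carries the weak topology. The union of these sets over $z$ and $w$ consists of the triples with $y$ good for $\sigma$. By the tube lemma, (2.6) is a weakly open condition on $y$.

**Step 3.** If $N=\max J$ and $y\in O_{J\setminus\{N\}}\cap D_N$, then $y\in O_J$.

Condition (2.5) holds for $j=N$ because $y\in D_N$, and for the other $j$ by assumption. Write $i=i(N)$, so that $y\in U_i$. Let $\sigma=(L,\mu,\kappa)$ be a system on $J$.

*Case 1: $i\notin L$.* Put

$$\theta=1-\sum_{k\notin L}\kappa_k=\sum_j\mu_j+\sum_{k\in L}\kappa_k\ge\frac12,\qquad s=\frac{\mu_N}\theta\in[0,1].$$

If $s=1$, then $\mu_j=0$ for $j\ne N$ and $\kappa_k=0$ for $k\in L$. Hence $y_\sigma-b_\sigma=\mu_N(y-b_N)$, $R_\sigma=\mu_Nr_i>0$ and $p_\sigma\ge0$. So $z=y_\sigma$ satisfies (2.4).

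If $s<1$, then $J\setminus\{N\}$ is nonempty. Divide the $\mu_j$ with $j\ne N$ and the $\kappa_k$ with $k\in L$ by $1-s$. Keep $L$ and the other $\kappa_k$. Since $i\notin L$, this gives a system $\tau$ on $J\setminus\{N\}$. From the definitions,

$$y_\tau=y_\sigma,\qquad b_\sigma=(1-s)b_\tau+sy_\sigma+\mu_N(b_N-y),$$

$$R_\sigma=(1-s)R_\tau+\mu_Nr_i,\qquad p_\sigma\ge(1-s)p_\tau.$$

For the last inequality, note that $1-s$ times the $m_k$ of $\tau$ is at most the $m_k$ of $\sigma$.

Let $z'$ satisfy (2.4) for $\tau$, and put $z=(1-s)z'+sy_\sigma\in X$. Then

$$\|z-b_\sigma\|\le(1-s)\|z'-b_\tau\|+\mu_Nr_i/2<R_\sigma.$$

Since $z-z'=s(y_\sigma-z')$, condition (S) gives

$$h(z,y_\sigma-z)=(1-s)h(z,y_\sigma-z')\ge(1-s)h(z',y_\sigma-z')>-p_\sigma-R_\sigma.$$

Thus $y$ is good for $\sigma$.

*Case 2: $i\in L$.* Let $\tau=(L\setminus\{i\},\mu,\kappa)$, which is again a system on $J$. Then $b_\tau=b_\sigma$, $R_\tau=R_\sigma$, and

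$$y_\tau=y_\sigma+\kappa_i(c_i-y),\qquad p_\sigma-p_\tau=\kappa_i(\alpha_i+9\rho_i)+4t_im_i.$$

By Case 1, some $z$ satisfies (2.4) for $\tau$. We estimate its distance from $a_i$.

If $j\in J$ and $i(j)\ge i$, then $D_j$ meets $U_i$ by (2.5), so $\|b_j-a_i\|\le2\rho_i$. In the convex combination $b_\sigma$, the points $c_k$ with $k\ge i$ have total weight at most $\rho_i/2$. The remaining points, namely $c_k$ with $k<i$ and $b_j$ with $i(j)<i$, have total weight $m_i$. Hence $\|b_\sigma-a_i\|\le m_i+3\rho_i$. Also $R_\sigma\le m_i+\rho_i$ by (2.3). Therefore

$$\|z-a_i\|\le2m_i+4\rho_i.$$

Using (S) and $y\in U_i$, we obtain

$$\begin{aligned}h(z,c_i-y)&\le h(z,c_i-z)+\|z-y\|\le h(c_i,c_i-z)+\|z-y\|\\&\le\alpha_i+2\|z-a_i\|+\rho_i\le\alpha_i+9\rho_i+4m_i.\end{aligned}$$

As $\kappa_i\le t_i$, it follows that $\kappa_ih(z,c_i-y)\le p_\sigma-p_\tau$. By sublinearity,

$$h(z,y_\sigma-z)\ge h(z,y_\tau-z)-\kappa_ih(z,c_i-y)>-p_\sigma-R_\sigma.$$

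This proves Step 3.

**Step 4.** We define $P$ and prove (2.1).

In the weak topology, $X$ is regular. It is also Lindelöf, being a continuous image of a separable metric space, and so it is normal. By Lemma 1, there are relatively weakly open sets $W_j\supset D_j$ with $\bigcap_{j\in J}W_j\subset O_J$ for all finite $J$. With $i=i(j)$, put

$$v_j(y)=b_j-y+t_i(c_i-y),\qquad\beta_j=t_i(\alpha_i+19\rho_i),$$

and define

$$P(y)=\{u\in E^*\mid\|u\|\le1,\ \langle u,v_j(y)\rangle\le\beta_j\text{ whenever }y\in W_j\}.$$

Fix $y\in X$ and a nonempty finite set $J$ of indices $j$ with $y\in W_j$. Since $T(y)$ is weak star compact, it suffices to find a $u\in T(y)$ satisfying the inequalities indexed by $J$.

Take any $\mu_j\ge0$ with $\sum_{j\in J}\mu_j(1+t_{i(j)})=1$. Let $\sigma$ be the system with $L=i(J)$ and $\kappa_k=t_k\omega_k$ for all $k$. Then $y_\sigma=y$ and $b_\sigma-y=\sum_j\mu_jv_j(y)$. Since $y\in O_J$, some $z$ satisfies (2.4). By (S),

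$$h(y,y-b_\sigma)\ge h(y,y-z)-R_\sigma\ge h(z,y-z)-R_\sigma>-p_\sigma-2R_\sigma.$$

On the other hand, $\omega_l+\kappa_l\le2\omega_l$, so (2.3) gives

$$p_\sigma+2R_\sigma\le\sum_kt_k\omega_k(\alpha_k+11\rho_k)+8\sum_l\omega_l\sum_{k>l}t_k\le\sum_j\mu_j\beta_j.$$

Consequently

$$\min_{u\in T(y)}\sum_{j\in J}\mu_j\big(\langle u,v_j(y)\rangle-\beta_j\big)\le0.$$

By Kneser's theorem, one $u\in T(y)$ works for all these $\mu$. This proves (2.1).

**Step 5.** $P$ is pseudomonotone.

Clearly $P$ is bounded and has convex values. Let $y_n\to y$ weakly, $u_n\in P(y_n)$, $u_n\to u$ weak star, and $\langle u_n,y_n-y\rangle\to\lambda$. If $y\in W_j$, then $y_n\in W_j$ for large $n$. Passing to the limit, we get

$$\langle u,v_j(y)\rangle-(1+t_{i(j)})\lambda\le\beta_j.\tag{2.7}$$

There are indices $j$ with $y\in D_j$ and $\rho_{i(j)}$ arbitrarily small. Along them, $v_j(y)$, $\beta_j$ and $t_{i(j)}$ tend to zero, so $\lambda\ge0$. If $\lambda=0$, then (2.7) says that $u\in P(y)$.

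**Step 6.** We prove (2.2).

Let $u\in P(x)$ and $c\in C$. Choose $j$ with $x\in D_j$ and $c_i=c$, where $i=i(j)$; here $\rho_i$ can be taken arbitrarily small. Dividing $\langle u,v_j(x)\rangle\le\beta_j$ by $t_i$ gives

$$\langle u,c-x\rangle\le\alpha_i+20\rho_i\le h(c,c-x)+21\rho_i.$$

Hence

$$\langle u,c-x\rangle\le h(c,c-x)\tag{2.8}$$

for $c\in C$. For arbitrary $c\in X$, take $c'_n\in C$ converging in norm to $(x+c)/2$. Then

$$\langle u,c'_n-x\rangle\le h(c'_n,c-c'_n)+\|2c'_n-x-c\|\le h(c,c-c'_n)+o(1).$$

So (2.8) holds for all $c\in X$. Replace $c$ by $x+s(c-x)$, divide by $s$ and use (H). This gives

$$\min_{w\in T(x)}\langle u-w,c-x\rangle\le0\qquad(c\in X).$$

By Kneser's theorem, $u-w\in N_X(x)$ for some $w\in T(x)$. The theorem is proved.

REMARK. For a monotone operator, the inequalities $\langle u,c-y\rangle\le\langle f,c-y\rangle$, $f\in T(c)$, hold for every $u\in T(y)$; this is the basis of Minty's method. The inequalities defining $P$ take their place. They hold only for some $u\in T(y)$, and only on the sets $W_j$.

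## 4. A unification of two results of Kum

Once $P$ is available, known methods for pseudomonotone operators apply. The next proof is the usual extension of the theorem of Debrunner and Flor [7] to such operators.

THEOREM 3. *Let $X\subset E$ be weakly compact and convex. Let $T:X\to2^{E^*}$ be of class* (SM), *let $A:X\to2^{E^*}$ be pseudomonotone, and let $G\subset X\times E^*$ be a nonempty monotone set. Then there are $\hat y\in X$ and $\hat w\in T(\hat y)+A(\hat y)$ such that*

$$\langle\hat w+f,\hat y-x\rangle\le0\qquad\text{for all }(x,f)\in G.$$

*Proof.* We may assume that $G$ is maximal among the monotone subsets of $X\times E^*$. Let $B=P+A$, with $P$ from Theorem 2. Then $B$ is pseudomonotone.

**Step 1.** For each finite set $F=\{(x_k,f_k)\}_{k\le n}\subset G$, there are $y_F\in X$ and $u_F\in B(y_F)$ with $\langle u_F+f_k,x_k-y_F\rangle\ge0$ for all $k$.

For $\xi$ in the standard simplex, put $y(\xi)=\sum\xi_kx_k$. Apply Theorem 1 to

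$$\xi\mapsto\big\{(\langle u+f_k,x_k-y(\xi)\rangle)_{k\le n}\ \big|\ u\in B(y(\xi))\big\}.$$

We obtain $\xi$ and $u$ for which every coordinate of this vector is at least

$$\sum_l\xi_l\langle u+f_l,x_l-y(\xi)\rangle=\frac12\sum_{k,l}\xi_k\xi_l\langle f_k-f_l,x_k-x_l\rangle\ge0.$$

**Step 2.** We pass to the limit.

Since $E$ is separable, the triples $(y_F,u_F,\langle u_F,y_F\rangle)$ lie in a compact metrizable space, for the weak, weak star and usual topologies. Let $(\hat y,u,\gamma)$ be a cluster point of this net, and put $\lambda=\gamma-\langle u,\hat y\rangle$. Then

$$\langle u+f,x-\hat y\rangle\ge\lambda\qquad\text{for all }(x,f)\in G.\tag{3.1}$$

The cluster point is the limit of a sequence of such triples, so $\lambda\ge0$ by pseudomonotonicity. By (3.1) and maximality, $(\hat y,-u)\in G$. Inserting this pair into (3.1) gives $\lambda=0$, and hence $u\in B(\hat y)$. By (2.2), $u=\hat w+n$ with $\hat w\in T(\hat y)+A(\hat y)$ and $n\in N_X(\hat y)$. The conclusion now follows from (3.1).

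A multifunction $S$ with closed convex values is *Mosco continuous* if the following two conditions hold whenever $y_n\to y$ weakly in its domain:

(a) every weak subsequential limit of points $x_n\in S(y_n)$ belongs to $S(y)$;

(b) $\operatorname{dist}(x,S(y_n))\to0$ for every $x\in S(y)$.

THEOREM 4. *Let $X$, $T$ and $A$ be as in Theorem 3, and let $S:X\to cc(X)$ be Mosco continuous. Let $M:X\to2^{E^*}$ be monotone and lower semicontinuous along segments to the weak star topology. Assume that $M$ is bounded or that $S(y)=X$ for all $y$. Then there are $\hat y\in X$ and $\hat w\in T(\hat y)+A(\hat y)$ such that*

(4.1) $\hat y\in S(\hat y)$;

(4.2) $\langle\hat w+f,\hat y-x\rangle\le0$ *for all $f\in M(\hat y)$ and $x\in I_{S(\hat y)}(\hat y)$.*

*Proof.* We use the distance function as an exact penalty, as in Clarke [6]. Put $d(y,z)=\operatorname{dist}(z,S(y))$ and

$$\Gamma(y)=\{g\in E^*\mid\langle g,z-y\rangle\le d(y,z)-d(y,y)\text{ for all }z\in E\}.$$

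This is a nonempty convex subset of the unit ball.

Let $y_n\to y$ weakly. By (b), $\limsup d(y_n,z)\le d(y,z)$. By (a) and the weak compactness of $X$, $\liminf d(y_n,y_n)\ge d(y,y)$. So if $g_n\in\Gamma(y_n)$, $g_n\to g$ weak star and $\langle g_n,y_n-y\rangle\to\lambda$, then

$$\langle g,z-y\rangle-\lambda\le d(y,z)-d(y,y)\qquad(z\in E).$$

Taking $z=y$ gives $\lambda\ge0$, and $g\in\Gamma(y)$ if $\lambda=0$. Thus $\Gamma$ is pseudomonotone.

If $S\equiv X$, let $k=0$. Otherwise, let $k_0$ bound $T+A+M$ and take $k>k_0$. Apply Theorem 3 to $T$, $A+k\Gamma$ and the graph of $M$. We get $\hat y$, $\hat w\in T(\hat y)+A(\hat y)$ and $g\in\Gamma(\hat y)$ with

$$\langle\hat w+kg+f,x-\hat y\rangle\ge0\qquad(x\in X,\ f\in M(x)).$$

Replace $x$ by $\hat y+s(x-\hat y)$, divide by $s$ and let $s\downarrow0$. By lower semicontinuity, the same inequality holds for all $x\in X$ and $f\in M(\hat y)$. For $x\in S(\hat y)$ we therefore have

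$$k\,d(\hat y,\hat y)\le-k\langle g,x-\hat y\rangle\le\langle\hat w+f,x-\hat y\rangle.$$

This gives (4.2). If $S\equiv X$, then (4.1) is trivial. Otherwise the right side is at most $k_0\|x-\hat y\|$. Taking the infimum over $x\in S(\hat y)$ gives $k\,d(\hat y,\hat y)\le k_0\,d(\hat y,\hat y)$, which proves (4.1).

We give three consequences.

COROLLARY 1. *Let $E$ be reflexive, let $X$ be closed and convex, and let $X_r=\{x\in X\mid\|x\|\le r\}$ be nonempty. Let $T$, $A$ and a bounded $M$ be as in Theorem 4 on $X_r$. Let $S:X_r\to cc(X)$ be Mosco continuous, and let each $S(y)$ contain a point of norm less than $r$. Suppose that, whenever $y\in S(y)$ and $\|y\|=r$, there are $x\in S(y)\cap X_r$ and $f\in M(y)$ with*

$$\inf_{w\in T(y)+A(y)}\langle w+f,y-x\rangle>0.$$

*Then* (4.1) *and* (4.2) *have a solution.*

*Proof.* Points of norm less than $r$ are dense in $S(y)\cap X_r$, so $y\mapsto S(y)\cap X_r$ is Mosco continuous. Apply Theorem 4 on $X_r$. The last hypothesis forces $\|\hat y\|<r$. Hence $S(\hat y)$ and $S(\hat y)\cap X_r$ have the same inward set at $\hat y$.

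COROLLARY 2. *Let $E$ be reflexive. Let $T,A:E\to2^{E^*}$ be of class* (SM) *and pseudomonotone, respectively, on every closed ball. Let $M$ be a maximal monotone operator, with arbitrary domain, such that $0\in M(0)$. If*

$$\inf_{w\in T(y)+A(y)}\frac{\langle w,y\rangle}{\|y\|}\to\infty\qquad\text{as }\|y\|\to\infty,$$

*then $T+A+M$ is surjective.*

*Proof.* After translating $A$ by a constant, it suffices to find a zero. Let $X$ be a closed ball about $0$ on whose boundary the infimum above is positive. By Rockafellar's sum theorem [16], $M+N_X$ is maximal monotone, since the domain of $M$ meets the interior of $X$. Theorem 3 therefore gives $-\hat w\in M(\hat y)+N_X(\hat y)$. It follows that $\langle\hat w,\hat y\rangle\le0$. Thus $\hat y$ is an interior point, and $N_X(\hat y)=\{0\}$.

COROLLARY 3. *Let $X$ be a bounded closed convex subset of a separable Hilbert space $H$. Let $F:X\to cc(H)$ have bounded values and be nonexpansive for the Hausdorff metric. Let $K:X\to kc(H)$ be weak to norm upper semicontinuous. If $F(y)+K(y)\subset\overline{I_X(y)}$ for all $y\in X$, then $F+K$ has a fixed point.*

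*Proof.* Apply Theorem 4 with $T=I-F$, $A=-K$, $M=0$ and $S\equiv X$. We obtain $\hat y$ and $v\in F(\hat y)+K(\hat y)$ with $\langle\hat y-v,\hat y-x\rangle\le0$ for all $x\in\overline{I_X(\hat y)}$. Take $x=v$.

REMARK. 1. For $A=0$ and $S\equiv X$, Theorem 4 replaces the strong compactness of the values in [12, Theorem 4] by weak star compactness, for bounded $T$ on weakly compact convex subsets of separable Banach spaces. For $T=M=0$ and norm compact $X$, it contains Kim's theorem [10] in these spaces. Single-valued pseudomonotone problems with Mosco continuous constraints were studied by Kanzow and Steck [9].

2\. For $A=M=0$, Corollary 2 gives the surjectivity assertion of [15, Theorem 14] without any condition along weakly convergent sequences. In Corollary 3, the values of $F$ need not be compact, as they are in Lim's theorem [13].

3\. Let $2\le p<\infty$, and let $a:\mathbb R^n\to kc(\mathbb R^n)$ be upper semicontinuous and semi-monotone. Assume that $|\eta|\le C(1+|\xi|^{p-1})$ and $\eta\cdot\xi\ge|\xi|^p/C-C$ for $\eta\in a(\xi)$. For a bounded open $\Omega\subset\mathbb R^n$, take $E=L^p(0,1;W^{1,p}_0(\Omega))$ and

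$$T(v)=\{-\operatorname{div}\sigma\mid\sigma\text{ is a measurable selection of }a(\nabla v)\}.$$

The support function of $T$ is the integral of that of $a$. So, by Fatou's lemma, $T$ is of class (SM) on balls. The time derivative with zero initial value is maximal monotone [14]. By Corollary 2, the problem

$$\partial_tv-\operatorname{div}\sigma=g,\qquad\sigma\in a(\nabla v),\qquad v(0)=0$$

has a solution for every $g\in E^*$. Here the multivalued term is the principal part, whereas in [3] the principal part is linear.

## 5. A semi-monotone multifunction without monotone selections

We now show that "pseudomonotone" cannot be replaced by "monotone" in Theorem 2. The proof uses the Walsh functions on the discrete cube, at many scales simultaneously.

THEOREM 5. *For some $n$, there is a semi-monotone $T:\mathbb R^n\to kc(\mathbb R^n)$, Lipschitz for the Hausdorff metric, whose restriction to a certain finite set has no monotone selection.*

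*Proof.* Let $\Lambda=1601$, $k=4^{\Lambda+1}$, $Q=\{0,1\}^k$, and $n_l=4^{\Lambda-l}$ for $1\le l\le\Lambda$. Let $H$ be the Euclidean space with coordinates indexed by the subsets $Z$ of $\{1,\dots,k\}$. For $y\in Q$, let $v_l(y)\in H$ be the unit vector with coordinates

$$\binom k{n_l}^{-1/2}(-1)^{\sum_{i\in Z}y_i}\quad\text{if }|Z|=n_l,\qquad0\quad\text{otherwise}.$$

Vectors belonging to different $l$ are orthogonal. A given set of at most $4^l$ indices meets at most a fraction $4^ln_l/k=1/4$ of the sets $Z$ of size $n_l$. Hence

$$\langle v_l(y),v_l(y')\rangle\ge\tfrac12\quad\text{if $y$ and $y'$ differ in at most $4^l$ places.}\tag{5.1}$$

For $x\in\mathbb R^k$ and $y\in Q$, put

$$\delta(x,y)=\sum_i\sin^2\frac{\pi(x_i-y_i)}2,\qquad\rho(x)=\Big(\sum_i\sin^2\pi x_i\Big)^{1/2}.$$

On $Q\times Q$, $\delta$ is the Hamming distance. For all $x$ and $y$,

$$|\nabla_x\delta(x,y)|=\frac\pi2\rho(x),\qquad\delta(x,y)\ge\frac{\rho(x)^2}4.\tag{5.2}$$

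Let $K_l(x,s)=co\{v_l(y)\mid\delta(x,y)\le s\}$, and let $K_l(x,s)=\{0\}$ if there is no such $y$. Define

$$F_l(x)=2^{-l}\int_0^{4^l}K_l(x,s)\,ds,\qquad F=\sum_{l=1}^\Lambda F_l.$$

Each integral is a finite Minkowski combination of polytopes.

**Step 1.** $F$ is $20$-Lipschitz.

Fix a unit vector $w\in H$. The support function of $K_l(x,s)$ at $w$ is $\phi(x,s)-\psi(x,s)$, where

$$\phi(x,s)=\max\{1+\langle v_l(y),w\rangle\mid\delta(x,y)\le s\},\qquad\psi(x,s)=\max\{1\mid\delta(x,y)\le s\},$$

and $\max\emptyset=0$. These functions take values in $[0,2]$ and $[0,1]$, respectively.

Let $\eta=\max_y|\delta(x,y)-\delta(x',y)|$. Then $\phi(x,s)\le\phi(x',s+\eta)$. The same holds with $x$ and $x'$ exchanged, and also for $\psi$. Integrating in $s$, we see that the support functions of $F_l(x)$ and $F_l(x')$ at $w$ differ by at most $3\cdot2^{-l}\eta$.

By (5.2), the pointwise Lipschitz constant of this support function at $x$ is at most $\frac{3\pi}2\,2^{-l}\rho(x)$. It is zero if $\rho(x)>2^{l+1}$, because then $F_l=\{0\}$ near $x$. The sum of $2^{-l}\rho(x)$ over the remaining $l$ is at most $4$. So the support function of $F$ at $w$ is Lipschitz with constant $6\pi<20$.

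**Step 2.** On $\mathbb R^k\times H$, define

$$T(x,q)=\{(10x,\,10q-f)\mid f\in F(x)\}.$$

This multifunction is Lipschitz. It satisfies (S) by Step 1, since

$$10|x-x'|^2+10|q-q'|^2-20|x-x'|\,|q-q'|\ge0.$$

**Step 3.** Put $\varepsilon=1/40$ and $q(y)=\varepsilon\sum_l2^lv_l(y)$. Then $T$ has no monotone selection on $\{(y,q(y))\mid y\in Q\}$.

Suppose that $(10y,10q(y)-f_y)$, with $f_y\in F(y)$, is such a selection. By (5.1), $\langle f_y,v_l(y)\rangle\ge2^{l-1}$. Summing over the $k$ neighbors $y'$ of $y$ in the cube, put

$$Lq(y)=\sum_{y'}\big(q(y)-q(y')\big)=2\varepsilon\sum_l2^ln_lv_l(y).$$

Since $4^ln_l=k/4$, we have

$$\langle q(y),Lq(y)\rangle=\frac{\varepsilon^2\Lambda k}2,\qquad\langle f_y,Lq(y)\rangle\ge\frac{\varepsilon\Lambda k}4.$$

Add the monotonicity inequalities over the $k2^{k-1}$ edges of the cube. This gives

$$0\le10k2^{k-1}+\sum_{y\in Q}\langle10q(y)-f_y,Lq(y)\rangle\le k2^k\Big(5+5\varepsilon^2\Lambda-\frac{\varepsilon\Lambda}4\Big)=k2^k\Big(5-\frac\Lambda{320}\Big)<0,$$

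which is a contradiction.

REMARK. For any real $c$, the multifunction $cI-T$ is continuous and relaxed one-sided Lipschitz with constant $c$. It has no one-sided Lipschitz selection with that constant, continuous or not. This answers the question in [15, Sections 1 and 6] in the negative. It also shows that the theorem of Bae, Kim and Tan cannot be derived from the monotone case by passing to a selection.
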